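# Self-Correction from a Bound on the Search Radius: A Short Proof of the Luo–Xu–Ma Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from demonstrations can drift to states that the expert never visited. Luo, Xu and Ma gave a guarantee against such drift for a policy that maximizes a conservatively-extrapolated value function over actions near those of behavioral cloning: it stays close to the demonstrations and reaches a near-optimal value. We give a shorter proof, with explicit constants. Evaluating the value function at two points shows that the hypotheses force the search radius to be small. Both conclusions then follow from the triangle inequality and a count of steps. The proof also avoids two gaps in the original argument, and it extends the guarantee to every policy within the search radius.

## 1 Introduction

Imitation learning fits a policy on the states that an expert visits, and then runs it on the states that the policy itself visits. A small mistake can take the learner away from its data, where further mistakes are more likely (Ross & Bagnell, 2010).

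Luo, Xu and Ma (2020) address this problem with a value function $V$ that falls off at rate $\lambda$ with the distance from the demonstration states. Their policy searches a ball of radius $\zeta$ around the behavioral cloning (BC) action, and picks the action whose predicted successor has the largest value. Their main theorem (Theorem 4.4 there, and also here) says that this policy stays within $\varepsilon$ of the demonstration states and makes progress at a rate comparable to the expert's.

The original proof analyzes the maximization. It compares the chosen action with a correcting action, transfers the comparison from predicted successors to true ones, and then transfers it to their projections onto the demonstration set. A second perturbation estimate gives progress.

We observe that the maximization need not be analyzed. The theorem asks $\lambda$ to be large compared with $\zeta$. It also asks $V$ to be Lipschitz, and a Lipschitz function cannot fall off arbitrarily fast. So $\lambda$ is bounded above, and therefore so is $\zeta$. The resulting bound says that all actions in the search ball lead to nearly the same state. The ball contains a correcting action, so the policy stays close. It contains an expert action, so the policy makes progress.

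Our contributions are: 1) a short proof of both parts of the theorem from one inequality (Lemma 4.5), 2) explicit constants, and 3) an extension to every policy that acts in the search ball, BC included, provided that there is more than one demonstration state.

## 2 Related Work

**Returning to the demonstrations.** The setting, assumptions and theorem are due to Luo et al. (2020), whose proof is the only earlier one we know. We retain two of their steps: checking that the correcting action is feasible, and summing the value gained along the projected trajectory. We also use their value comparison in the degenerate case of a single demonstration state. All of these steps are proved below. Cideron et al. (2023) study empirically a related method that plans around a BC policy to return to the expert's states.

**Invariant sets and stability.** A contraction by a factor $\gamma$ preserves an $\varepsilon$-neighborhood under disturbances of size $(1-\gamma)\varepsilon$. This is a standard argument in set invariance; see Blanchini (1999) for a survey. Tu et al. (2021) treat the learner's deviation from the expert as a disturbance to a stable system. What we add is that the hypotheses of Luo et al. already make every feasible change of action a disturbance of the required size.

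**Exact penalties.** Lemma 4.5 compares a Lipschitz function at a point and at its projection. The same comparison underlies Clarke's exact penalty principle (Clarke, 1983; see also Burke, 1991). There it shows that a penalty coefficient is large enough, whereas we use it to bound one from above.

## 3 Problem Setup and Challenges

States lie in $\mathbb R^n$ and actions in $\mathbb R^k$, each with a norm $\|\cdot\|$. The dynamics $M^\star(s,a)$ are deterministic, and an episode ends on reaching the goal set $\mathcal G$. An expert $\pi_e$ starts in a bounded set and runs for a bounded number of steps. Let $\mathcal U$ be the set of states it can visit. Its value function $V^{\pi_e}$ is defined at least on $\mathcal U\cup\mathcal G$ and vanishes on $\mathcal G$. The standard reward is $-1$ per step, but the proof does not depend on this choice.

Let $\Pi(s)$ be a nearest point of $\mathcal U$ to $s$, and write
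$$d(s)=\|s-\Pi(s)\|,\qquad F(u)=M^\star(u,\pi_e(u))\quad(u\in\mathcal U).$$
As in the original analysis, nearest points are taken to exist, and $F(\mathcal U)\subseteq\mathcal U$. (The expert may be thought of as idling at a goal.) The set $\mathcal U$ is bounded,¹ so the continuous function $d$ takes every value in $[0,\infty)$.

Two points in the original proof need attention.

**The projection is only locally Lipschitz.** The Lipschitz bound on $\Pi$ is assumed for states within $\varepsilon$ of $\mathcal U$. The original proof applies it to the next state while proving that this state is within $\varepsilon$ of $\mathcal U$. We apply it only to points of $\mathcal U$.

**The search radius has no stated upper bound.** The original progress estimate contains a term proportional to $\zeta$ and treats it as $O(\varepsilon+\delta_\pi)$, where $\delta_\pi$ is the BC error. Lemma 4.5 supplies the missing bound.

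¹ By Assumptions 4.1 and 4.3 below, $F(u)$ is within $L_{M,a}\delta_\pi$ of the Lipschitz function $M^\star(u,\pi_{\rm BC}(u))$. Each of the expert's boundedly many steps therefore maps bounded sets to bounded sets.

## 4 Main Result

A function $V$ is *conservatively extrapolated*, with slope $\lambda$ and error $\delta_V$, if for all $s$
$$\big|V(s)-V^{\pi_e}(\Pi(s))+\lambda\, d(s)\big|\le\delta_V. \tag{4.1}$$
Given such a $V$, a learned model $M$ and a BC policy $\pi_{\rm BC}$, the policy of Luo et al. is
$$\pi(s)\in\operatorname*{argmax}_{a\in A(s)}V(M(s,a)),\qquad A(s)=\{a:\|a-\pi_{\rm BC}(s)\|\le\zeta\}. \tag{4.2}$$

We restate their three assumptions. The constants $\varepsilon,\delta_V,\delta_M,\delta_\pi$ are positive. The first assumption concerns the accuracy of what was learned.

**Assumption 4.1** (Local errors). For $u\in\mathcal U$, $\|\pi_{\rm BC}(u)-\pi_e(u)\|\le\delta_\pi$. Whenever $d(s)\le\varepsilon$ and $a\in A(s)$, $\|M(s,a)-M^\star(s,a)\|\le\delta_M$.

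The second says that a small departure from $\mathcal U$ can be partly undone.

**Assumption 4.2** (Local correctability). There are $\gamma\in(0,1)$ and $L_c>0$ with the following property. Let $u$ and $M^\star(u,\bar a)$ lie in $\mathcal U$, let $\varepsilon_0\in(0,\varepsilon]$, and let $\|s-u\|\le\varepsilon_0$. Then some action $a_{\rm cx}$ satisfies $\|a_{\rm cx}-\bar a\|\le L_c\varepsilon_0$ and $d(M^\star(s,a_{\rm cx}))\le\gamma\varepsilon_0$.

The third collects the regularity conditions.

**Assumption 4.3** (Lipschitz continuity). The policy $\pi_{\rm BC}$ is $L_\pi$-Lipschitz. Both $V$ and $V^{\pi_e}$ are $L_V$-Lipschitz. The map $M^\star$ is $L_{M,s}$-Lipschitz in the state and $L_{M,a}$-Lipschitz in the action. The projection $\Pi$ is $L_\Pi$-Lipschitz on $\{s:d(s)\le\varepsilon\}$.

**Theorem 4.4** (Luo, Xu and Ma, with explicit constants). *Suppose that (4.1) and Assumptions 4.1–4.3 hold, and that*
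$$\zeta\ge L_c\varepsilon+\delta_\pi+L_\pi\varepsilon, \tag{4.3}$$
$$(1-\gamma)\lambda\varepsilon\ge 2L_VL_\Pi L_{M,a}\zeta+2\delta_V+2L_V\delta_M. \tag{4.4}$$
*Let $s_0,s_1,\dots$ be the trajectory of $\pi$ from $s_0\in\mathcal U$, and put $\eta=L_V(2+L_{M,s})\varepsilon$.*

1. *Every $s_t$ satisfies $d(s_t)\le\varepsilon$.*
2. *Let $\rho>0$ satisfy $\rho\ge2\eta$. Suppose that each $u\in\mathcal U$ has $V^{\pi_e}(F(u))\ge V^{\pi_e}(u)+\rho$ or $F(u)\in\mathcal G$. Then at some time $\tau\le\max\{1,\,2|V^{\pi_e}(s_0)|/\rho\}$, the state $s_\tau$ is within $\varepsilon$ of a state $u_\tau\in\mathcal U$ with $V^{\pi_e}(u_\tau)\ge-\eta$.*

*Unless $\mathcal U$ is a single point, both conclusions hold for every policy that takes its action at $s$ from $A(s)$.*

The proof is in Appendix A. It rests on the following lemma.

**Lemma 4.5** (The search radius is small). *Under the hypotheses of Theorem 4.4, if $\mathcal U$ has more than one point, then*
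$$2L_{M,a}\zeta\le(1-\gamma)\varepsilon.$$
*Consequently, any two actions in $A(s)$ lead from $s$ to states at most $(1-\gamma)\varepsilon$ apart.*

**Relation to the published statement.** Our statement differs from the printed one in three ways.

- *Notation.* The printed form of (4.3) has $L_\pi$ where its proof uses $L_\pi\varepsilon$. It is stated for small $\varepsilon$, and it implies (4.3) when $\varepsilon\le1$. The constant printed as $L_M$ in (4.4) is $L_{M,a}$, as in the original proof.
- *Constants.* The printed part 2 assumes $\rho\gtrsim\varepsilon+\delta_\pi$ and obtains value $\gtrsim-(\varepsilon+\delta_\pi)$, with constants depending on $L_{M,a},L_{M,s},L_\pi,L_V$. Ours implies this, because $\eta\le L_V(2+L_{M,s})(\varepsilon+\delta_\pi)$. If $V^{\pi_e}$ is defined at $s_\tau$ itself, then also $V^{\pi_e}(s_\tau)\ge-\eta-L_V\varepsilon$.
- *Rounding.* The printed time bound has no maximum with $1$. For the standard reward, where $\rho=1$, we recover it exactly: either $s_0\in\mathcal G$ and $\tau=0$ works, or $|V^{\pi_e}(s_0)|\ge1$. For other nonpositive rewards, the maximum matters only if the expert finishes from $s_0$ in one step. Appendix B shows that it is then necessary.

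**Discussion: does the theorem separate $\pi$ from behavioral cloning?** It does not, since $\pi_{\rm BC}(s)\in A(s)$. The hypotheses can be satisfied (Appendix B), but they are strong enough to give BC the same guarantee. Requiring (4.1) only within distance $\varepsilon$ of $\mathcal U$ would not change this, since Lemma 4.5 uses it only there. This does not conflict with the gains over BC reported by Luo et al., whose practical algorithm does not enforce (4.4).

## 5 Conclusion

The self-correction theorem for conservatively-extrapolated value functions follows from an upper bound on the search radius that is implicit in its hypotheses. Given this bound, comparison with a correcting action keeps the policy near the demonstrations, and comparison with the expert's action gives progress. To explain an advantage over BC, one needs a condition other than (4.4), under which the search ball can also contain bad actions.

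## A Proofs for Section 4

*Proof of Lemma 4.5.* Since $\Pi$ fixes two distinct points, $L_\Pi\ge1$. Choose $z$ with $d(z)=\varepsilon$. Applying (4.1) at $z$ and at $\Pi(z)$ gives
$$\lambda\varepsilon-2\delta_V\le V(\Pi(z))-V(z)\le L_V\varepsilon.$$
Together with (4.4) and $\gamma\delta_V>0$, this yields
$$2L_VL_{M,a}\zeta+2\delta_V\le(1-\gamma)\lambda\varepsilon<(1-\gamma)L_V\varepsilon+2\delta_V.$$
Subtract $2\delta_V$ and divide by $L_V$, which the strict inequality shows is nonzero. The last claim holds because $A(s)$ has diameter $2\zeta$. ∎

*Proof of Theorem 4.4.* Let $d(s)\le\varepsilon$ and $u=\Pi(s)$. Take $a_{\rm cx}$ from Assumption 4.2 with $\bar a=\pi_e(u)$ and $\varepsilon_0=\varepsilon$. By Assumptions 4.1 and 4.3 and by (4.3),
$$\|\pi_e(u)-\pi_{\rm BC}(s)\|\le\delta_\pi+L_\pi\varepsilon\le\zeta-L_c\varepsilon,$$
so $A(s)$ contains both $\pi_e(u)$ and $a_{\rm cx}$.

Suppose that $\mathcal U$ has more than one point, and let $s'=M^\star(s,a)$ for any $a\in A(s)$. Use Lemma 4.5 to compare $a$ first with $a_{\rm cx}$ and then with $\pi_e(u)$:
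$$d(s')\le(1-\gamma)\varepsilon+\gamma\varepsilon=\varepsilon,\qquad \|s'-F(u)\|\le(1-\gamma)\varepsilon+L_{M,s}\varepsilon. \tag{A.1}$$
The first inequality proves part 1 by induction.

For part 2, put $u_t=\Pi(s_t)$. Adding the two inequalities in (A.1) gives $\|u_{t+1}-F(u_t)\|\le(2+L_{M,s})\varepsilon$, and hence
$$V^{\pi_e}(u_{t+1})\ge V^{\pi_e}(F(u_t))-\eta. \tag{A.2}$$
Let $N=\max\{1,\lfloor2|V^{\pi_e}(s_0)|/\rho\rfloor\}$, so that $V^{\pi_e}(u_0)\ge-(N+1)\rho/2$. If $s_t\in\mathcal G$ for some $t<N$, take $\tau=t$, since $V^{\pi_e}(u_t)\ge-L_V\varepsilon$. Failing that, if $F(u_t)\in\mathcal G$ for some $t<N$, take $\tau=t+1$ by (A.2). Otherwise each of the first $N$ steps gains at least $\rho-\eta$, and $\tau=N$ works:
$$V^{\pi_e}(u_N)\ge-\tfrac{(N+1)\rho}{2}+N(\rho-\eta)=(N-1)\left(\tfrac\rho2-\eta\right)-\eta\ge-\eta.$$

There remains the degenerate case $\mathcal U=\{u\}$, in which the expert never moves. The hypothesis of part 2 then forces $u\in\mathcal G$, so $\tau=0$ works. For part 1, let $s'=M^\star(s,\pi(s))$ and $c=M^\star(s,a_{\rm cx})$. By (4.2) and Assumptions 4.1 and 4.3, $V(s')\ge V(c)-2L_V\delta_M$. As $\Pi$ is constant, (4.1) and (4.4) give
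$$\lambda\,(d(s')-d(c))\le2\delta_V+2L_V\delta_M\le(1-\gamma)\lambda\varepsilon.$$
Since $\lambda>0$ and $d(c)\le\gamma\varepsilon$, we again have $d(s')\le\varepsilon$. ∎

## B An Instance of the Hypotheses

This example is not used in the proof. In the Euclidean plane, take $\mathcal U=[0,2]\times\{0\}$, $\mathcal G=\{(0,0)\}$, scalar actions, and
$$M((x,y),a)=M^\star((x,y),a)=\big(\max\{x-1,0\},\ y/2+a\big),\qquad \pi_e=\pi_{\rm BC}=0.$$
With reward $-\min\{|x|,1\}$, the expert's value is $V^{\pi_e}(x,y)=-|x|$, and the improvement condition holds with $\rho=1$. Let $V=V^{\pi_e}\circ\Pi-d$. For any $\varepsilon\le1/12$, all hypotheses of Theorem 4.4 hold with $a_{\rm cx}=0$ and
$$\lambda=L_\Pi=L_{M,a}=L_{M,s}=1,\quad L_V=2,\quad L_\pi=0,\quad\gamma=\tfrac12,\quad L_c=\tfrac1{32},$$
$$\delta_V=\delta_M=\delta_\pi=\tfrac{\varepsilon}{32},\qquad\zeta=\tfrac{\varepsilon}{16}.$$
Indeed, (4.3) is an equality, (4.4) reads $\varepsilon/2\ge7\varepsilon/16$, and $\eta=6\varepsilon$. The theorem is therefore not vacuous, even as $\varepsilon\to0$ with the Lipschitz constants fixed.

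Now start at $s_0=(1/4,0)$. Here $2|V^{\pi_e}(s_0)|/\rho=1/2$, which permits no step. Every state within $\varepsilon$ of $s_0$ has value at most $-1/4+\varepsilon$, which is not $-O(\varepsilon+\delta_\pi)$. So for general rewards the time bound must allow one step.
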